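\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mb{A}}
\newcommand{\bE}{\mb{E}}
\newcommand{\bF}{\mb{F}}
\newcommand{\bG}{\mb{G}}
\newcommand{\bH}{\mb{H}}
\newcommand{\bP}{\mb{P}}
\newcommand{\bQ}{\mb{Q}}
\newcommand{\bX}{\mb{X}}
\newcommand{\bGa}{\bm{\Gamma}}
\newcommand{\bTe}{\bm{\Theta}}
\newcommand{\hH}{\widehat{\bH}}
\newcommand{\hG}{\widehat{\bG}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\del}{\delta}
\newcommand{\eps}{\varepsilon}
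\newcommand{\al}{\alpha_n}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ave}{ave}

\title{\Large\bf The price of unknown memberships\\ in the dynamic stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Dynamic Stochastic Block Model whose connectivity matrix has H\"older smoothness $\beta$ in time and in which at most $s$ nodes change class at each step. We ask how much precision is lost, in estimating the connectivity matrix, because the memberships are not observed. We find the minimax rate, up to a constant factor, over a wide range of sparsity levels and switching rates. If the expected degree in a snapshot is at least of constant order, nothing is lost. For sparser snapshots the rate has new regimes, and the exponent $\beta/(3\beta+1)$ can replace the usual $\beta/(2\beta+1)$. The lower bound persists even if one is told that either the memberships or the connection probabilities are constant. As a result, one can adapt to $\beta$ or to $s$ at a logarithmic cost, but adaptation to both can cost a power of the number of nodes.

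\vspace{2mm}
{\bf AMS Subject Classification}: Primary: 62G05. Secondary: 62C20, 62H30, 05C80.
\end{abstract}

\section{Introduction}

Records of contacts, messages and transactions are naturally stored as sequences of graphs on a common set of nodes. Two things can change in such a record: nodes can move between groups, and groups can alter the way they interact. When the contrast between two communities fades, one would like to know which of the two has happened.

We work with the Dynamic Stochastic Block Model (DSBM) of Pensky and Zhang \cite{PZ}. At each time $t=1,\ldots,T$, each of $n$ nodes belongs to one of $K$ classes. The class of node $i$ is $z_t(i)$, and $\bTe_t\in\{0,1\}^{n\times K}$ is the corresponding membership matrix. One observes symmetric adjacency matrices $\bA_t$ with zero diagonals. The entries $\bA_t(i,j)$, $i<j$, $t\le T$, are independent Bernoulli variables with means $\bP_t(i,j)$, where
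\begin{equation}
\bP_t=\bTe_t\mb{B}_t\bTe_t^T,\qquad \mb{B}_t=\al\bH_t .
\end{equation}
Here $\al\in(0,1]$ is a sparsity parameter, so $d=n\al$ is the order of the expected degree in one snapshot. The entries of $\bH_t$ are smooth functions of $t/T$. The memberships are deterministic, and at most $s$ of them change at each step.

It is noted in \cite{PZ} that an oracle supplying the memberships would allow one to estimate $\mb{B}_t$ by averaging. Our objective is to find out what this oracle is worth, that is, to determine the minimax rate for estimating the $K\times K$ connectivity matrix without it.

For the static model, Bickel et al.\ \cite{BCCZ} showed that the oracle is asymptotically worthless when degrees grow faster than $\log n$, and Bickel, Chen and Levina \cite{BCL} studied estimation by subgraph counts in sparser graphs. In the DSBM, however, every switch creates a new nuisance parameter. Their number grows with the amount of data, as in the problem of Neyman and Scott \cite{NS}.

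Most of the theory for the DSBM concerns the memberships or the $n\times n$ matrices $\bP_t$. For $d\gtrsim\log n$, the kernel estimator of $\bP_t$ in \cite{PZ} has relative spectral error of order at most
\[
\min\big\{d^{-1/2},\ (dT)^{-\beta/(2\beta+1)}+(s/(nd))^{1/4}\big\},
\]
and it needs to know neither $\beta$ nor $s$. Keriven and Vaiter \cite{KV} treated sparser snapshots, Lin and Lei \cite{LL} treated heterophilic networks, and Pensky \cite{P} obtained minimax rates for the whole probability tensor. These losses charge for every misclassified node, so the bounds contain a switching term that does not shrink as more snapshots are collected. They do not reveal the optimal precision for $\mb{B}_t$.

The closest work on the connectivity matrix itself assumes Markov or constant memberships. Matias and Miele \cite{MM} studied identifiability when both the memberships and the connectivity vary. For dense networks, Longepierre and Matias \cite{LM} proved that the maximum likelihood and variational estimators converge at least at a rate close to $n^{-1/4}$. Matias, Rebafka and Villers \cite{MRV} estimated nonparametric interaction intensities when memberships are constant. We know of no minimax rate for the connectivity matrix when nodes switch.

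We make three contributions. First, we find this rate (Theorems \ref{th:upper} and \ref{th:lower}). Let $N_e=ndT$ be the order of the total number of edges and $N_s=sT$ the allowed total number of switches. Besides the classical term $N_e^{-\beta/(2\beta+1)}$, the rate involves the term
\begin{equation}\label{eq:new}
\big(N_s/N_e^2\big)^{\beta/(3\beta+1)} .
\end{equation}
Informally, the reason is as follows. Lowering the contrast between two classes by $\del$ has the same effect on the expected adjacency matrices as sending about $n\del$ nodes on short visits to the other class. With $s$ switches per step, the visits can be as short as $r\approx n\del/s$. To tell the two explanations apart, one needs pairs of edges that meet at a node within $r$ steps. A window of length $w\approx T\del^{1/\beta}$ contains about $nd^2rw$ such pairs, and the equation $nd^2rw\del^2=1$ gives \eqref{eq:new}.

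Second, we attain the rate without accurate clustering. Our estimator tolerates a small constant fraction of misclassified nodes at every time. It attains the oracle rate when $d\ge1$, even if $s$ is proportional to $n$.

Third, we show that simultaneous adaptation to $\beta$ and $s$ is impossible for the connectivity matrix. For example, there is a setting in which the rate is $n^{-1/3}$ if the memberships are known to be constant, and again $n^{-1/3}$ if the connectivity is known to be constant. If one knows only that one of the two is constant, the rate is $n^{-1/4}$.

Several of our tools are borrowed. The discrete kernels follow \cite{PZ}, and the preliminary clustering follows \cite{LR,LLV}. Identifying latent classes from three conditionally independent views is a classical idea. It was applied to misclassified labels by Hu \cite{Hu} and to networks in \cite{AMR,AGHK}. Bias reduction by Taylor expansion and sample splitting is taken from Koltchinskii and Li \cite{KL}; here it has to be extended to subgraphs drawn without replacement from a fixed set of nodes.

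Section \ref{sec:not} states the assumptions and defines the rate. Section \ref{sec:clust} describes the preliminary clustering. Section \ref{sec:est} constructs the estimator and bounds its error. Section \ref{sec:lower} gives the lower bounds, Section \ref{sec:adapt} treats adaptation, and Section \ref{sec:disc} lists what remains open. All proofs are in the Appendix.

\section{Notations and assumptions}\label{sec:not}

We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $\mb{1}$ for a vector of ones and $\mb{e}_k$ for a coordinate vector. For a matrix $\bQ$, its $a$-th column is $\bQ_{*,a}$. Its spectral norm, Frobenius norm and largest absolute entry are $\|\bQ\|$, $\|\bQ\|_F$ and $\|\bQ\|_\infty$. For a random array $X$ of fixed dimension, $\|X\|_{L_p}=(\EE\|X\|_\infty^p)^{1/p}$.

For $0<\beta<\infty$, let $l=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions on $[0,1]$ with $|f^{(l)}(x)-f^{(l)}(x')|\le L|x-x'|^{\beta-l}$. The class $\Sigma(\infty,L)$ consists of the constants. In that case we put $l=0$ and read exponents as their limits.

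Fix $K\ge2$, $L>0$ and $0<\kappa\le1/(4K)$. For an integer $s\ge0$, let $\calP(\beta,s)$ be the set of models that satisfy the following conditions.

\medskip
{\bf (A1).} $\bH_t$ is symmetric, and $\bH_t(k,k')=f_{kk'}(t/T)$ with $f_{kk'}\in\Sigma(\beta,L)$ and $0\le f_{kk'}\le1$.

\smallskip
{\bf (A2).} For every $t<T$, the labelings $z_t$ and $z_{t+1}$ differ at no more than $s$ nodes.

\smallskip
{\bf (A3).} For every $t$, $\lambda_{\min}(\bH_t)\ge\kappa$ and each class has at least $\kappa n$ nodes.
\medskip

These are the assumptions of \cite{PZ} for a fixed number of classes of comparable sizes. We treat $K$, $\kappa$ and $\al$ as known. Next, fix $\tau>0$ and $0<\gamma<1/2$, and let $c_0=c_0(K,\kappa,\tau)>0$ be a sufficiently small constant.

\medskip
{\bf (A4).} $s\le c_0\,n\,(d\wedge1)$, \ $(d\wedge1)\,T\ge1/c_0$ \ and \ $T\le n^\tau$.

\smallskip
{\bf (A5).} Either $d\ge n^{-1/2+\gamma}$ or $dT\le n^{1/2-\gamma}$.
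\medskip

In essence, {\bf A4} asks that a typical node take part in a large constant number of edges between two of its switches. Assumption {\bf A5} is used only for the upper bounds. It holds for every $d$ if $T\le n^{1-2\gamma}$.

The letters $C$ and $c$ denote positive constants that depend only on $K,\kappa,\beta,L,\tau,\gamma$, and on the integers $m$ and $p$ where those appear. All statements are made for $n$ larger than such a constant.

Since the classes are defined up to relabeling, we use the loss
\[
\Delta(\hH,\bH)=\min_{\mb{J}}\|\mb{J}^T\hH\mb{J}-\bH\|_\infty ,
\]
where $\mb{J}$ runs over the permutation matrices. It satisfies the triangle inequality. The time $t$ at which $\bH_t$ is estimated is arbitrary and is fixed from now on.

The rate is $\del^*=\del^*(\beta,s)=\del_1\vee\del_2$, where
\begin{align}
\del_1&=\min\Big\{(nd)^{-1/2},\ (ndT)^{-\frac{\beta}{2\beta+1}}\Big\},\label{eq:d1}\\
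\del_2&=\min\Big\{(nd^2)^{-1/2},\ (nd^2T)^{-\frac{\beta}{2\beta+1}},\
\Big(\frac{s}{n^2d^2T}\Big)^{\frac{\beta}{3\beta+1}},\ \Big(\frac{s^2}{n^3d^2}\Big)^{1/4}\Big\}.\label{eq:d2}
\end{align}
The term $\del_1$ is the usual pointwise rate when the memberships are known, and $\del_2$ is the price of not knowing them. To interpret these formulas, put
\[
w(\del)=1\vee T\del^{1/\beta},\qquad r(\del)=1\vee(n\del/s).
\]
Expanding the maxima shows that $\del_1$ and $\del_2$ are the solutions of
\begin{equation}\label{eq:bal}
nd\,w(\del_1)\,\del_1^2=1,\qquad nd^2\,r(\del_2)\,[r(\del_2)\vee w(\del_2)]\,\del_2^2=1,
\end{equation}
whose left-hand sides are increasing. If $s=0$, then $r(\del)=\infty$ and $\del_2=0$. Under {\bf A4},
\begin{equation}\label{eq:range}
n^{-1-\tau/2}\le(ndT)^{-1/2}\le\del^*\le n^{-\beta/(2\beta+1)}\vee n^{-1/4}.
\end{equation}

\section{Preliminary clustering and its error}\label{sec:clust}

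Assume that $t\le(T+1)/2$. Otherwise, reverse the direction of time in what follows. Put $J=\lfloor T/4\rfloor$ and $t_j=t+2j$ for $0\le j<J$. The snapshots at times $t_j+1$ are used for clustering, and those at times $t_j$ are kept for estimation.

Let $R=\lceil C_1/d\rceil$, where $C_1=C_1(K,\kappa,\tau)$ is a large constant. For each $j$, choose a set $I_j\ni j$ of $R$ consecutive indices in $\{0,\ldots,J-1\}$, which is possible by {\bf A4}. Form the union of the graphs observed at times $t_i+1$, $i\in I_j$, and delete all edges at the nodes whose degree exceeds $20Rd$. Take the best rank-$K$ approximation of the resulting adjacency matrix and cluster its rows by a 2-approximate $k$-means algorithm. For example, one may choose the best $K$ rows as centers. Call the resulting labeling $\widehat z_j$. Finally, for $j=1,2,\ldots$ in turn, rename the classes of $\widehat z_j$ so that it agrees with $\widehat z_{j-1}$ at as many nodes as possible.

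\begin{lemma}\label{lem:pilot}
Under {\bf A1--A4}, there is an event $\Omega$, determined by the snapshots at times $t_j+1$, with $\Pr(\Omega)\ge1-n^{-\tau-2}$ and the following property. On $\Omega$, after one relabeling of the true classes common to all times, $\widehat z_j$ differs from $z_{t_j}$ at no more than $\kappa n/(16K)$ nodes for every $j$.
\end{lemma}

\section{Estimation of the connectivity matrices}\label{sec:est}

\subsection{Construction of the estimator}

Averaging over the estimated classes leaves a bias that can be as large as the misclassification rate. We remove it by estimating the confusion matrix $\bGa$, whose entry $\bGa(k,a)$ is the fraction of nodes with true label $k$ and estimated label $a$. The information about $\bGa$ comes from paths of length two.

For each integer $w\ge1$, choose weights $\omega_j$, equal to zero for $j\ge w$, such that
\begin{equation}\label{eq:ker}
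|\omega_j|\le\omega_{\max},\qquad \frac1w\sum_{j=0}^{w-1}\omega_j\,j^k=\II(k=0),\quad k=0,\ldots,l .
\end{equation}
Here $\omega_{\max}$ depends only on $l$; see Section \ref{sec:ker}.

For $K\times K$ matrices $\bF$ and $\bG$, define
\begin{equation}\label{eq:mu}
\mu(\bGa_1,\bGa_2,\bGa_3)=\Big(\bGa_1^T\mb{1},\ \ \bGa_1^T\bG\bGa_2,\ \
\big[\bGa_2^T\bF\diag((\bGa_1)_{*,a})\bF\bGa_3\big]_{a=1}^K\Big),
\end{equation}
and write $\mu(\bGa)=\mu(\bGa,\bGa,\bGa)$. The three components will be the densities of nodes, edges and paths of length two, sorted by estimated labels.

Let $\calG$ be the set of nonnegative $K\times K$ matrices whose entries sum to one, whose row sums are at least $\kappa/2$, and whose off-diagonal entries sum to at most $\kappa/(8K)$. Call $(\bF,\bG)$ \emph{admissible} if $\bF$ is symmetric with entries in $[0,1]$, $\lambda_{\min}(\bF)\ge\kappa$ and $\|\bG\|_\infty\le\omega_{\max}$.

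\begin{lemma}\label{lem:ident}
There is an infinitely differentiable map $\Phi$ with compact support, depending only on $K$, $\kappa$ and $\omega_{\max}$, such that $\Phi(\mu(\bGa))=\bG$ for all $\bGa\in\calG$ and all admissible $(\bF,\bG)$.
\end{lemma}

The proof gives $\Phi$ explicitly, in terms of one $K\times K$ eigenvalue problem.

The confusion matrix changes over time, so we apply $\Phi$ on short blocks. Choose a block length $r$ and a window length $w$ with $r+w\le J$, and put $q=r\wedge w$. For $0\le b<\lceil w/r\rceil$, define
\[
\bar\bA_b=\frac1{r\al}\sum_{j=br}^{br+r-1}\bA_{t_j},\qquad
\widetilde\bA_b=\frac1{q\al}\sum_{j=br}^{br+r-1}\omega_j\bA_{t_j}.
\]
Let $\bF_b$ and $\bG_b$ be the same two expressions with $\al\bH_{t_j}$ in place of $\bA_{t_j}$. The pair $(\bF_b,\bG_b)$ is admissible, because a block contains at most $q$ nonzero weights.

Within block $b$, put $\mb{y}_i=\mb{e}_{\widehat z_{br}(i)}$. For a set $V$ of nodes, let $\ave_V$ denote the average over ordered triples $(i,j,k)$ of distinct nodes of $V$, and set
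\begin{equation}\label{eq:hmu}
\hmu(V)=\ave_V\Big(\mb{y}_i,\ \ \widetilde\bA_b(i,j)\,\mb{y}_i\mb{y}_j^T,\ \
\big[\mb{y}_i(a)\,\bar\bA_b(i,j)\bar\bA_b(i,k)\,\mb{y}_j\mb{y}_k^T\big]_{a=1}^K\Big).
\end{equation}
Since $\Phi$ is nonlinear, $\Phi(\hmu(V))$ has a bias that would survive averaging over blocks. We reduce it as in \cite{KL}. Fix an integer $m\ge1$ and draw disjoint sets $V_0,\ldots,V_m$ of size $N=3\lfloor n/(3m+3)\rfloor$ uniformly at random, independently for each block. With $\hmu_g=\hmu(V_g)$, put
\begin{equation}\label{eq:hG}
\hG_b=\sum_{k=0}^m\frac1{k!}\,D^k\Phi(\hmu_0)\,[\hmu_1-\hmu_0,\ldots,\hmu_k-\hmu_0].
\end{equation}
Algorithm 1 collects the steps. For fixed $K$ it uses polynomially many matrix operations and evaluations of $\Phi$ and its derivatives.

\begin{algorithm}[h]
\caption{\ Estimation of the connectivity matrix at time $t$}
{\bf Input:} Matrices $\bA_1,\ldots,\bA_T$; block length $r$; window length $w$; order $m$.\\
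{\bf Output:} Estimator $\hH_{t,r,w}$ of $\bH_t$.\\
{\bf Steps:}\\
{\bf 1:} Compute the labelings $\widehat z_j$ of Section \ref{sec:clust}.\\
{\bf 2:} For each block $b$, compute $\hG_b$ from \eqref{eq:hmu} and \eqref{eq:hG}.\\
{\bf 3:} Return $(q/w)\sum_b\hG_b$, with its entries truncated to $[0,1]$.
\end{algorithm}

\subsection{Estimation error}

The switching bias and the variance within one block are measured by
\[
\eps=\frac{(r-1)s}{n},\qquad v=\frac1{ndq}+\frac1{nd^2r^2}.
\]

\begin{lemma}\label{lem:block}
Let {\bf A1--A4} hold, and let $r\le\lceil1/d\rceil$, $r+w\le J$ and $v\le1$. Condition on the snapshots at times $t_j+1$. On $\Omega$, with the classes labeled as in Lemma \ref{lem:pilot},
\begin{align}
\|\hG_b-\bG_b\|_{L_2}&\le C\big(\sqrt v+\eps+n^{-1}\big),\label{eq:var}\\
\|\EE\hG_b-\bG_b\|_\infty&\le C\big(\eps+(v+n^{-1})^{(m+1)/2}\big).\label{eq:bias}
\end{align}
\end{lemma}

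The misclassification rate of the preliminary clustering appears in neither bound. Summation over the blocks gives the next statement.

\begin{lemma}\label{lem:risk}
Under the assumptions of Lemma \ref{lem:block},
\begin{equation}\label{eq:risk}
\EE\,\Delta^2(\hH_{t,r,w},\bH_t)\le C\Big[\Big(\frac{w-1}{T}\Big)^{2\beta}+\eps^2
+\frac1{ndw}+\frac1{nd^2r(r\vee w)}+(v+n^{-1})^{m+1}\Big].
\end{equation}
\end{lemma}

Smoothness therefore limits $w$, switching limits $r$, and the fourth term couples the two.

\begin{theorem}\label{th:upper}
Let {\bf A4} and {\bf A5} hold. Put $\gamma_0=\frac\gamma2\wedge\frac{\beta}{2\beta+1}$ and choose
\[
r=\lceil r(\del^*)\wedge d^{-1}\rceil,\qquad w=\lceil w(\del^*)/8\rceil,\qquad m\ge(\tau+2)/\gamma_0 .
\]
Then
\[
\sup_{\calP(\beta,s)}\EE\,\Delta^2(\hH_{t,r,w},\bH_t)\le C\,[\del^*(\beta,s)]^2 .
\]
\end{theorem}

\section{The minimax error}\label{sec:lower}

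The class $\calP(\beta,s)$ contains the two special cases singled out in \cite{PZ}: constant memberships, $\calP(\beta,0)$, and constant connection probabilities, $\calP(\infty,s)$. Their union turns out to be as hard as the whole class.

\begin{theorem}\label{th:lower}
Under {\bf A4}, every estimator $\hH$, possibly randomized, satisfies
\[
\sup_{\calP(\beta,0)\,\cup\,\calP(\infty,s)}\Pr\big\{\Delta(\hH,\bH_t)\ge c\,\del^*(\beta,s)\big\}\ge\frac14 .
\]
\end{theorem}

Theorems \ref{th:upper} and \ref{th:lower} together give the minimax rate.

\begin{corollary}\label{cor:rate}
Under {\bf A4} and {\bf A5},
\[
\inf_{\hH}\sup_{\calP(\beta,s)}\big[\EE\,\Delta^2(\hH,\bH_t)\big]^{1/2}\asymp\del_1\vee\del_2 .
\]
\end{corollary}

For an example, take a finely time-stamped record in which an average node has of order $D$ interactions and at most one switch in total. Substitution into \eqref{eq:d1} and \eqref{eq:d2} gives three regimes. In the middle one, additional smoothness does not help.

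\begin{corollary}\label{cor:event}
Let $T=n$, $s=1$ and $d=D/n$, where $D$ is a sufficiently large constant. Then the minimax rate over $\calP(\beta,1)$ is
\[
\del^*(\beta,1)\asymp
\begin{cases}
n^{-\beta/(2\beta+1)},&0<\beta\le1/2,\\
n^{-1/4},&1/2\le\beta\le1,\\
n^{-\beta/(3\beta+1)},&1\le\beta\le\infty,
\end{cases}
\]
whereas the oracle rate is $\del_1\asymp n^{-\beta/(2\beta+1)}$ for all $\beta$.
\end{corollary}

\begin{remark}{\bf Degrees bounded below.}
If $d\ge1$, then {\bf A5} holds and \eqref{eq:bal} gives $\del_2\le\del_1$. The oracle rate is therefore attained for every $s\le c_0n$. This includes the densities considered in \cite{PZ}. It also includes bounded $d$, where a positive fraction of the nodes is isolated in a typical snapshot.
\end{remark}

\begin{remark}{\bf Constant connectivity.}
Let $\beta=\infty$. The first term of \eqref{eq:d2} is then at least the second. The fourth is the smallest only if $r(\del_2)\ge T\ge1/d$, and in that case the third is at most $\del_1$. Hence
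\[
\del^*(\infty,s)=N_e^{-1/2}\vee\min\big\{(dN_e)^{-1/2},\ (N_s/N_e^2)^{1/3}\big\}.
\]
Thus, under {\bf A4} and {\bf A5} with $d\to0$, the parametric rate is attainable if and only if the number of switches is at most of the order of the square root of the number of edges.
\end{remark}

The restriction on $s$ in {\bf A4} cannot simply be dropped.

\begin{proposition}\label{prop:fast}
If $dT\ge1$, $T\le n^\tau$ and $nd^2T\le s\le n$, then every estimator satisfies
\[
\sup_{\calP(\infty,s)}\Pr\{\Delta(\hH,\bH_t)\ge1/32\}\ge1/4 .
\]
\end{proposition}

In the setting of Corollary \ref{cor:event}, the stated rates hold for all $1\le s\le c_0D$, while no uniformly consistent estimator exists for $s\ge D^2$.

\section{Adaptive estimation}\label{sec:adapt}

The tuning in Theorem \ref{th:upper} depends on $\beta$ and $s$. If one of them is known, the method of Lepskii \cite{Lep} handles the other.

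\begin{proposition}\label{prop:adapt}
Let {\bf A4} and {\bf A5} hold. Suppose that either (i) $\beta$ is known and $s$ is not, or (ii) $s$ is known and $\beta$ is only known to lie in $[\beta_0,\beta_1]\subset(0,\infty)$. Then there is an estimator $\hH$, which does not use the unknown parameter, such that
\[
\sup_{\calP(\beta,s)}\Pr\big\{\Delta(\hH,\bH_t)>C\,\del^*(\beta,s)\log n\big\}\le C/\log n .
\]
In case (ii), $C$ depends on $\beta_0$ and $\beta_1$ in place of $\beta$.
\end{proposition}

If both parameters are unknown, Theorem \ref{th:lower} rules out such a result.

\begin{corollary}\label{cor:noadapt}
In the setting of Corollary \ref{cor:event}, let $1/2<\beta<\infty$. The minimax rates over $\calP(\beta,0)$ and $\calP(\infty,1)$ are $n^{-\beta/(2\beta+1)}$ and $n^{-1/3}$, respectively. Yet on one of these two classes every estimator has, with worst-case probability at least $1/4$, an error of at least
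\[
c\,\big(n^{-1/4}\wedge n^{-\beta/(3\beta+1)}\big).
\]
This exceeds both rates by a power of $n$.
\end{corollary}

The case $\beta=1$ is the example from the Introduction. There is no conflict with the adaptivity established in \cite{PZ}, which concerns $\bP_t$ and a much larger error.

\section{Discussion}\label{sec:disc}

We have determined the value of knowing the memberships when one estimates the connectivity matrix of a DSBM. Under {\bf A4}, it is at most a constant factor when snapshots have degrees of order one or more. For sparser snapshots it can be a power of $n$, because a short-lived change in connectivity can be imitated by a burst of switching.

Two ranges of parameters remain open. The first is the range excluded by {\bf A5}, in which snapshots have at most about $\sqrt n$ edges and yet the total degree is at least about $\sqrt n$. Theorem \ref{th:lower} holds there, but a block may contain too few paths of length two for our bias reduction, and we do not know whether $\del^*$ is attained. The second is switching faster than {\bf A4} allows, for which Proposition \ref{prop:fast} gives only partial information. We have also kept $K$ fixed and have not tried to optimize constants.

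\section{Appendix}

\subsection{Construction of the kernels}\label{sec:ker}

If $w\le l$, take $\omega_0=w$ and $\omega_j=0$ for $j>0$. If $w>l$, take $\omega_j=\sum_{k=0}^la_k(j/w)^k$ for $j<w$. The equations in \eqref{eq:ker} then form a linear system for the $a_k$, with matrix $\big(w^{-1}\sum_{j<w}(j/w)^{k+k'}\big)_{k,k'}$. This matrix is positive definite for each $w>l$, and it tends to the nonsingular Hilbert matrix as $w\to\infty$. Hence the $a_k$ are bounded uniformly in $w$.

\subsection{Proofs of the statements in the paper}

\noindent{\bf Proof of Lemma \ref{lem:pilot}.}
We use Theorem 2.1 of \cite{LLV}. It states the following for the adjacency matrix $\mb{Y}$ of a graph with independent edges, $d_0=n\|\EE\mb{Y}\|_\infty$ and $\nu\ge1$. With probability at least $1-n^{-\nu}$, every matrix $\mb{Y}'$ obtained by reducing the weights of edges at no more than $10n/d_0$ nodes satisfies
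\[
\|\mb{Y}'-\EE\mb{Y}\|\le C\nu^{3/2}\big(\sqrt{d_0}+\sqrt{d'}\big),
\]
where $d'$ is the maximal degree of $\mb{Y}'$.

Fix $j$. Let $\mb{Y}$ be the union graph, $\mb{Y}'$ its trimmed version, and $\bar d=Rd\ge C_1\vee d_0$. If $k=\lceil n/\bar d\rceil$ nodes have degrees above $20\bar d$, they meet at least $10k\bar d$ edges, while the expected number is at most $k\bar d$. By the Chernoff and union bounds, this has probability at most $2^n(e/10)^{10n}\le e^{-n}$. Taking $\nu=2\tau+3$, we obtain $\|\mb{Y}'-\EE\mb{Y}\|\le C\bar d^{1/2}$ for all $j$ on an event $\Omega$ of the required probability.

Let $\bar\bH$ be the average of $\bH_u$ over the $R$ times used, and put $\bP^*=R\al\bTe_{t_j}\bar\bH\bTe_{t_j}^T$. Off the diagonal, $\EE\mb{Y}$ equals $\sum_u\bP_u$ if $R=1$. If $R>1$, their entries differ by at most $(R\al)^2\le(2C_1/n)^2$. Hence $\|\EE\mb{Y}-\sum_u\bP_u\|\le2$ for large $n$. Each $z_u$ differs from $z_{t_j}$ at no more than $2Rs$ nodes, so
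\[
\Big\|\sum_u\bP_u-\bP^*\Big\|_F\le2\bar d\sqrt{Rs/n}\le2\bar d\sqrt{(1+C_1)c_0}.
\]
For any given $\theta>0$ we thus have $\|\mb{Y}'-\bP^*\|\le\theta\bar d$ on $\Omega$, by choosing first $C_1$ large and then $c_0$ small.

The rank-$K$ approximation of $\mb{Y}'$ is within $2\sqrt{2K}\,\theta\bar d$ of $\bP^*$ in the Frobenius norm. Since $\bP^*$ has $K$ distinct rows, the matrix of fitted $k$-means centers is within $C\theta\bar d$ of $\bP^*$. By {\bf A3}, distinct rows of $\bP^*$ are more than $\kappa^{3/2}\bar d/\sqrt n$ apart. So all but $C\theta^2n$ nodes have a fitted center within half this distance of their row of $\bP^*$. Choose $\theta$ so that $C\theta^2\le\eta:=\kappa/(16K)$. Every class then contains such nodes, and those from different classes lie in different clusters. As there are only $K$ clusters, all these nodes are classified correctly up to a permutation.

Finally, the correct renaming of $\widehat z_j$ differs from $\widehat z_{j-1}$ at no more than $2\eta n+2s$ nodes. Any other renaming differs from it at $\kappa n-2\eta n-2s$ nodes or more. For small $c_0$ the correct one is selected.\qed

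\bigskip
\noindent{\bf Proof of Lemma \ref{lem:ident}.}
Write $\mu(\bGa)=(\bm\pi,\mb{M},[\mb{W}_a]_a)$. Put $\mb{p}=\bGa\mb{1}$, $\bQ=\diag(\mb{p})^{-1}\bGa$ and $\bX=\bF\bGa$. The matrix $\bQ$ is stochastic, with diagonal entries at least $1-1/(4K)$. Hence $\bQ$, $\bGa$ and $\bX$ are invertible. Since $\sum_a\mb{W}_a=\bX^T\diag(\mb{p})\bX$,
\[
\mb{N}_a:=\Big(\sum_{a'}\mb{W}_{a'}\Big)^{-1}\mb{W}_a=\bX^{-1}\diag(\bQ_{*,a})\,\bX .
\]
The matrix $\sum_aa\mb{N}_a$ has eigenvalues $\sum_aa\bQ(k,a)$, $k=1,\ldots,K$, and the $k$-th of them is within $1/4$ of $k$. Let $\bm\Pi_k$ be its spectral projector for the disc of radius $1/2$ around $k$. Then
\[
\bQ(k,a)=\operatorname{Tr}(\bm\Pi_k\mb{N}_a),\qquad \mb{p}=(\bQ^T)^{-1}\bm\pi,\qquad
\bGa=\diag(\mb{p})\bQ,\qquad \bG=(\bGa^T)^{-1}\mb{M}\bGa^{-1}.
\]
These formulas express $\bG$ through $(\bm\pi,\mb{M},[\mb{W}_a]_a)$ alone. They define a smooth map on the open set where the inverses exist and each disc contains exactly one eigenvalue. This open set contains the compact set of all values $\mu(\bGa)$ with $\bGa\in\calG$ and $(\bF,\bG)$ admissible. Multiply the map by a smooth cutoff that equals one on the compact set and has compact support in the open set.\qed

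\bigskip
\noindent{\bf Proof of Lemma \ref{lem:block}.}
We drop the index $b$. Note that $\eps\le s/(nd)\le1$. For a fixed set $V$, let $\bar\mu(V)=\EE\hmu(V)$. We need two supplementary statements, which are proved in Section \ref{sec:supp}.

\begin{lemma}\label{lem:noise}
If $|V|=N$, $v\le1$ and $p\ge2$, then $\|\hmu(V)-\bar\mu(V)\|_{L_p}\le C\sqrt v$.
\end{lemma}

\begin{lemma}\label{lem:wor}
Let $\xi_1,\ldots,\xi_k$ be drawn without replacement from $n'\ge2k$ arrays that sum to zero and have entries in $[-1,1]$. Then every entry of $\EE(\xi_1\otimes\cdots\otimes\xi_k)$ is at most $C_k(n')^{-k/2}$ in absolute value, where $C_k$ depends only on $k$.
\end{lemma}

Let $z$ be the true labeling at the first time of the block. Put $\bE_i=\mb{e}_{z(i)}\mb{y}_i^T$ and $\bGa(V)=|V|^{-1}\sum_{i\in V}\bE_i$. On $\Omega$, the matrix $\bGa_0=\bGa(\{1,\ldots,n\})$ has row sums at least $\kappa$ and off-diagonal sum at most $\kappa/(16K)$. Let $V$ be one of the sets $V_g$ or the complement of $V_0$. Hoeffding's inequality for sampling without replacement gives
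\begin{equation}\label{eq:hoef}
\|\bGa(V)-\bGa_0\|_{L_p}\le Cn^{-1/2},\qquad \Pr\{\bGa(V)\notin\calG\}\le Ce^{-cn}.
\end{equation}

At most $2\eps n$ nodes switch during the block. For a triple that avoids them, the summand in \eqref{eq:hmu} has mean $\mu(\bE_i,\bE_j,\bE_k)$. For the other triples its mean is bounded. Hence, uniformly over sets of size $N$,
\begin{equation}\label{eq:mean}
\bar\mu(V)=\ave_V\mu(\bE_i,\bE_j,\bE_k)+O(\eps)=\mu(\bGa(V))+O(\eps+n^{-1}).
\end{equation}
Together with \eqref{eq:hoef} and Lemma \ref{lem:noise}, this yields
\begin{equation}\label{eq:sig}
\|\hmu_g-\mu(\bGa_0)\|_{L_p}\le C\sigma,\qquad \sigma=\sqrt v+\eps+n^{-1/2}\le3 .
\end{equation}

\emph{Proof of \eqref{eq:var}.} The first two terms of \eqref{eq:hG} form the linear Taylor approximation of $\Phi(\hmu_1)$. All derivatives of $\Phi$ are bounded. So \eqref{eq:sig} and H\"older's inequality give
\[
\|\hG-\Phi(\hmu_1)\|_{L_2}\le C\sigma^2\le C(\sqrt v+\eps+n^{-1}).
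\]
By Lemma \ref{lem:noise} and \eqref{eq:mean}, the last bound also holds for $\|\Phi(\hmu_1)-\Phi(\mu(\bGa(V_1)))\|_{L_2}$. By Lemma \ref{lem:ident} and \eqref{eq:hoef}, the bounded matrix $\Phi(\mu(\bGa(V_1)))$ equals $\bG$ except with probability $Ce^{-cn}$. This proves \eqref{eq:var}.

\emph{Proof of \eqref{eq:bias}.} Let $\EE_0$ denote expectation given $V_0$ and the edges inside $V_0$, so that $x=\hmu_0$ is fixed. Write $\hG=\Psi(\hmu_1,\ldots,\hmu_m)$. The function $\Psi$ is affine in each argument. Its coefficients are bounded uniformly in $x$, because $\Phi$ has compact support.

Given the sets, the $\hmu_g$ are independent. Under $\EE_0$ we may therefore replace each $\hmu_g$, $g\ge1$, by $\bar\mu(V_g)$. The first equality in \eqref{eq:mean} then gives
\[
\EE_0\hG=\EE_0\,\Lambda(\bE_{i_1},\ldots,\bE_{i_{3m}})+O(\eps).
\]
Here $i_1,\ldots,i_{3m}$ are drawn without replacement from $V_0^c$, and
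\[
\Lambda(\bGa_1,\ldots,\bGa_{3m})=\Psi\big(\mu(\bGa_1,\bGa_2,\bGa_3),\ldots,\mu(\bGa_{3m-2},\bGa_{3m-1},\bGa_{3m})\big)
\]
is affine in each argument. By exchangeability we may symmetrize $\Lambda$. This does not change the polynomial $P(\bGa)=\Lambda(\bGa,\ldots,\bGa)$.

Put $\bGa'=\bGa(V_0^c)$ and $\xi_k=\bE_{i_k}-\bGa'$. Expand the symmetrized $\Lambda$ around $(\bGa',\ldots,\bGa')$. Its $\binom{3m}{k}$ terms of degree $k$ have equal expectations, so
\begin{equation}\label{eq:exp}
\EE_0\hG-\bG=\sum_{k=0}^{3m}\frac1{k!}\,D^k(P-\bG)(\bGa')\big[\EE_0(\xi_1\otimes\cdots\otimes\xi_k)\big]+O(\eps).
\end{equation}
The entries of each $\xi_k$ sum to zero. Hence \eqref{eq:exp} involves only derivatives along the hyperplane of matrices whose entries sum to one.

Now $\Psi(y,\ldots,y)$ is the Taylor polynomial of $\Phi$ of order $m$ at $x$. Its remainder $\mathcal R(y)=\Phi(y)-\Psi(y,\ldots,y)$ satisfies
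\[
\|D^j\mathcal R(y)\|_\infty\le C\|y-x\|_\infty^{(m+1-j)\vee0},\qquad 0\le j\le3m .
\]
By Lemma \ref{lem:ident}, $P(\bGa)-\bG=-\mathcal R(\mu(\bGa))$ on $\calG$. The set $\calG$ is convex and has nonempty interior in the hyperplane, so this identity may be differentiated along the hyperplane at every point of $\calG$.

Let $Z=\|\mu(\bGa')-x\|_\infty$. If $\bGa'\in\calG$, the $k$-th derivative in \eqref{eq:exp} is at most $CZ^{(m+1-k)\vee0}$. For $Z\le1$ this follows from the chain rule, and for $Z>1$ from the boundedness of the coefficients of $P$. By Lemma \ref{lem:wor},
\[
\|\EE_0\hG-\bG\|_\infty\le C(Z+n^{-1/2})^{m+1}+C\eps+C\,\II(\bGa'\notin\calG).
\]
By \eqref{eq:hoef} and \eqref{eq:sig}, the expectation of the right-hand side is at most $C(\sigma^{m+1}+\eps)$. This proves \eqref{eq:bias}.\qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:risk}.}
The loss is at most one, so $\Omega^c$ contributes at most $n^{-\tau-2}\le1/(ndw)$. Truncation does not increase the loss. By {\bf A1}, \eqref{eq:ker} and Taylor's formula,
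\[
\Big\|\frac qw\sum_b\bG_b-\bH_t\Big\|_\infty=\Big\|\frac1w\sum_{j<w}\omega_j\bH_{t_j}-\bH_t\Big\|_\infty\le C\Big(\frac{w-1}T\Big)^\beta .
\]
There are at most $2w/q$ blocks. Given the clustering snapshots, the $\hG_b$ are independent. Hence, on $\Omega$, the conditional mean of $(q/w)\sum_b(\hG_b-\bG_b)$ is bounded by twice the right-hand side of \eqref{eq:bias}. The conditional variance of each entry is at most $C(q/w)(v+\eps^2+n^{-2})$. It remains to note that
\[
\frac{qv}w=\frac1{ndw}+\frac1{nd^2r(r\vee w)},\qquad \frac q{wn^2}\le\frac2{ndw},
\]
where the inequality follows from $qd\le1+d\le2n$.\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th:upper}.}
Write $\del=\del^*$. By {\bf A4} and \eqref{eq:range}, $w\le T/8+1$ and $r\le2c_0T$, so $r+w\le J$. The definitions of $r$ and $w$, together with \eqref{eq:bal}, give
\begin{equation}\label{eq:four}
\Big(\frac{w-1}T\Big)^\beta\le\del,\qquad \eps\le\del,\qquad \frac1{ndw}\le8\del^2,\qquad \frac1{nd^2r(r\vee w)}\le8\del^2 .
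\end{equation}
If $dr\ge1$, the last inequality follows from the third. If $dr<1$, it follows from $r\ge r(\del)$ and $\del\ge\del_2$.

We claim that $dr\ge\frac12n^{-1/2+\gamma/3}$. This is clear if $dr\ge1$ or $d\ge n^{-1/2+\gamma}$. In the remaining case $r\ge r(\del)$, so $\del\le rs/n\le dr$. The last inequality in \eqref{eq:four} then gives $1\le8ndT(dr)^3$, and $ndT\le n^{3/2-\gamma}$ by {\bf A5}. This proves the claim.

By the claim and \eqref{eq:range}, for large $n$,
\[
v+\frac1n\le\frac1{ndw}+\frac1{ndr}+\frac1{n(dr)^2}+\frac1n\le8\del^2+7n^{-2\gamma/3}\le n^{-\gamma_0}.
\]
Hence Lemma \ref{lem:risk} applies, and the last term in \eqref{eq:risk} is at most $n^{-\tau-2}\le\del^2$.\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th:lower}.}
We use two standard facts; see \cite[Chapter 2]{Ts} for the first.

Suppose that two mixtures of models have total variation distance at most $1/2$, that $\bH_t$ is fixed under each, and that the two values of $\bH_t$ are $2\Delta_0$ apart. Then every estimator errs by at least $\Delta_0$ with probability at least $1/4$ under one of the mixtures. The total variation distance is at most $\sqrt{\chi^2}/2$.

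Next, let $\PP_0$ be a product of Bernoulli laws with parameters $p_e$, and let $\PP_1$ be a mixture of such products with random parameters $p_e+a_e$. Expanding the square of the likelihood ratio gives
\begin{equation}\label{eq:chi}
1+\chi^2(\PP_1,\PP_0)=\EE\prod_e\Big(1+\frac{a_ea_e'}{p_e(1-p_e)}\Big)\le\EE\exp\Big(\sum_e\frac{a_ea_e'}{p_e(1-p_e)}\Big),
\end{equation}
where $a'$ is an independent copy of $a$. Each factor in the product is nonnegative, being the mean of a product of two likelihood ratios.

\emph{Step 1: the scales.} Write $\del=\del^*$. If $\del=\del_1$, put $r=1$ and $h=w(\del)$. Otherwise $\del=\del_2>\del_1$ and $s\ge1$, and we put $r=\lceil r(\del)\rceil$ and $h=r(\del)\vee w(\del)$. In this second case \eqref{eq:bal} gives $nd^2r(\del)h\del^2=1<ndh\del^2$, so
\begin{equation}\label{eq:scales}
dr\le2,\qquad nd^2rh\del^2\le2,\qquad n\del\le rs\le n\del+s .
\end{equation}
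In both cases $h\ge1\vee(r-1)\vee T\del^{1/\beta}$.

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $(-3,3)$. For a small constant $\theta\in(0,1)$, define
\[
\psi(x)=\theta\del\,\phi\Big(\frac{x-t}h\Big),\qquad \rho(x)=\exp\Big(-\frac1r\sum_{j=0}^{r-1}\psi(x-j)\Big).
\]
Then $1-\theta\del\le\rho\le1$ and $\rho(t)=e^{-\theta\del}$. Also, $\rho(u)\ne1$ for at most $8h$ integers $u$.

The function $y\mapsto\rho(hy)-1$ and its first $l+1$ derivatives are bounded by $C\theta\del$. For $\beta<\infty$, the function $x\mapsto\rho(Tx)$ thus has H\"older constant at most $C\theta\del(T/h)^\beta\le C\theta\le L$. For $\beta=\infty$ it is constant on $[0,1]$, because $h\ge T\vee(r-1)$.

\emph{Step 2: a change in connectivity.} Put
\[
\bH(\rho)=\tfrac14(\mb{I}+\mb{1}\mb{1}^T)-\tfrac{1-\rho}8(\mb{e}_1-\mb{e}_2)(\mb{e}_1-\mb{e}_2)^T .
\]
For $1/2\le\rho\le1$, its smallest eigenvalue is $\rho/4\ge\kappa$. Since $\bH(1)$ is invariant under permutations, $\Delta(\bH(\rho),\bH(1))=(1-\rho)/8$.

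Divide the nodes into $K$ classes of size at least $\lfloor n/K\rfloor$. Let $V$ be the union of the first two and, in this proof, put $N=|V|$. Encode these two classes by signs $\zeta_i=\pm1$. Under $\bH(\rho)$, nodes $i,j\in V$ are joined with probability $\al(3+\rho\zeta_i\zeta_j)/8$. The other edge probabilities depend on neither $\rho$ nor $\zeta$.

Let $\PP_0$ be the model with these constant memberships and $\bH_u=\bH(\rho(u))$. It belongs to $\calP(\beta,0)$. Its matrix $\bH_t$ is at least $\theta\del/16$ away from $\bH(1)$. It therefore suffices to find a mixture $\PP_1$ of models in $\calP(\infty,s)$ with $\bH_u\equiv\bH(1)$ and $\chi^2(\PP_1,\PP_0)\le1$.

Under $\PP_1$, node $i\in V$ will have sign $\zeta_i\eta_{ui}$ at time $u$, for random $\eta_{ui}=\pm1$. Put $\xi_{uij}=\eta_{ui}\eta_{uj}-\rho(u)$. The edge probabilities inside $V$ lie in $[\al/4,\al/2]$. So \eqref{eq:chi} gives
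\begin{equation}\label{eq:X}
1+\chi^2\le\EE e^X,\qquad X=\sum_{u=1}^T\ \sum_{i<j;\ i,j\in V}c_{uij}\,\xi_{uij}\,\xi'_{uij},
\end{equation}
with deterministic weights $0\le c_{uij}\le\al/8$.

If $\del=\del_1$, take $\eta\equiv1$. Then $X\le\theta^2ndh\del^2=\theta^2$, which is enough. From now on $\del=\del_2>\del_1$.

\emph{Step 3: a burst of switching.} For $b\in\mathbb Z$, define $g_b$ by
\[
1-4g_b/N=\exp\{-\psi(b)/(rs)\}.
\]
By \eqref{eq:scales}, $0\le g_b\le N\theta\del/(4rs)\le1/4$. For $b\in\mathbb Z$ and $k=1,\ldots,s$, let $U_{b,k}$ be uniform on $(0,1)$ and $I_{b,k}$ uniform on $V$, all independent. Call the \emph{visit} $(b,k)$ \emph{active} if
\[
U_{b,k}\le2g_b\quad\text{and}\quad U_{b-r,k}>1/2 .
\]
This has probability $g_b$. An active visit reverses the sign of node $I_{b,k}$ at times $b,\ldots,b+r-1$. That is, $\eta_{ui}=-1$ when an odd number of active visits cover $(u,i)$, and $\eta_{ui}=1$ otherwise.

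The visits $(b-r,k)$ and $(b,k)$ cannot both be active. Hence, for each $k$, at most one active visit begins or ends at any step, and {\bf A2} always holds. At most $rs\le n\del+s$ signs are reversed at any time. By {\bf A4} and \eqref{eq:range}, {\bf A3} holds as well.

The $rs$ visits that can cover a given time $u$ depend on disjoint sets of variables. Therefore, for $i\ne j$,
\[
\EE\,\eta_{ui}\eta_{uj}=\prod_{b=u-r+1}^u(1-4g_b/N)^s=\rho(u).
\]
So $\EE\xi_{uij}=0$, and the two hypotheses have the same expected adjacency matrices.

\emph{Step 4: the divergence.} Condition on the independent copy, so that $X$ has mean zero. Let $S_u=\{i:\eta'_{ui}=-1\}$ and $f_u=|S_u|/N$. Then
\[
|\xi'_{uij}|\le\del+2\,\II(i\in S_u)+2\,\II(j\in S_u).
\]
Whatever the other signs are, reversing $\eta_{ui}$ changes $X$ by at most $d\,[\del+\II(i\in S_u)+f_u]$. Put
\[
D_{b,k}=\II(U_{b,k}\le2g_b)\ d\sum_{u=b}^{b+r-1}\big[\del+\II(I_{b,k}\in S_u)+f_u\big]\le3dr\le6 .
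\]

Reveal the pairs $(U_{b,k},I_{b,k})$ one at a time, in increasing order of $b$. Only finitely many of them affect $X$. Resampling one pair can remove the visit $(b,k)$, create a new one in its place, and change the status of the visit $(b+r,k)$. The corresponding martingale difference of $X$ is therefore bounded in absolute value by
\[
D_{b,k}+\EE D_{b,k}+\EE D_{b+r,k}\le18 .
\]
This bound is independent of the pairs revealed earlier. Applying $e^y\le1+y+Cy^2$, $|y|\le18$, to one difference after another gives
\[
\EE e^X\le\exp\Big(C\sum_{b,k}\EE D_{b,k}^2\Big),
\]
where the expectations are still conditional on the copy.

By the Cauchy--Schwarz inequality, $\EE D_{b,k}^2\le12\,g_b\,d^2r\sum_{u=b}^{b+r-1}(\del^2+f_u)$. Let $x_u=s\sum_{b=u-r+1}^ug_b$. Then $x_u\le N\theta\del/4$, and $x_u\ne0$ for at most $8h$ integers $u$. Also $\sum_u|S_u|\le rY$, where $Y=\sum_{b,k}\II(U'_{b,k}\le2g_b)$. By \eqref{eq:scales},
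\[
\sum_{b,k}\EE D_{b,k}^2\le12\,d^2r\sum_ux_u(\del^2+f_u)\le48\,\theta+3\,\theta d^2r^2\del\,Y .
\]

Finally, we average over the copy. The variable $Y$ is a sum of independent Bernoulli variables, and $r\,\EE Y=2\sum_ux_u\le4hn\del$. The number $\lambda=C\theta d^2r^2\del$ is bounded by a constant. Hence
\[
\EE e^{\lambda Y}\le\exp\{(e^\lambda-1)\EE Y\}\le\exp(C\theta\,nd^2rh\del^2)\le e^{C\theta}.
\]
By \eqref{eq:X}, $1+\chi^2\le e^{C\theta}$, which is at most $2$ for small $\theta$.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:fast}.}
Use $\bH(\rho)$ and $V=\{1,\ldots,N\}$ from the preceding proof, and put $R=\lceil n/s\rceil\le2n/s$. Start from independent uniform signs on $V$, and redraw the sign of node $i$ independently at the times $u\equiv i\pmod R$. Then {\bf A2} holds. The class sizes satisfy {\bf A3} with probability at least $1-2Te^{-cn}$.

Let $\mathbb Q_\rho$ be the resulting mixture with $\bH_u\equiv\bH(\rho)$. The law $\mathbb Q_0$ is a product. By \eqref{eq:chi}, for $0\le\rho\le1$,
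\[
1+\chi^2(\mathbb Q_\rho,\mathbb Q_0)\le\EE\exp\Big(\sum_uX_u\Big),\qquad X_u=a\sum_{i<j}y_{ui}y_{uj},
\]
where $0\le a\le\al/8$ and $y_{ui}$ is the product of the signs of node $i$ in two independent copies.

For each $u$, the $y_{ui}$ are independent uniform signs. Put $x=RaN\le Rd/8\le nd/(4s)\le1/4$. Comparison with a Gaussian variable gives
\[
\EE e^{RX_u}=e^{-x/2}\,\EE\exp\Big\{\frac{x}{2N}\Big(\sum_iy_{ui}\Big)^2\Big\}\le e^{-x/2}(1-x)^{-1/2}\le e^{x^2}.
\]
The $X_u$ within one residue class modulo $R$ are independent. H\"older's inequality over the $R$ classes gives
\[
\log(1+\chi^2)\le\frac{Tx^2}R\le\frac{nd^2T}{32\,s}\le\frac1{32}.
\]
So $\mathbb Q_{1/2}$ and $\mathbb Q_1$ are within $1/5$ in total variation, and within $1/2$ after conditioning on the class sizes. Since $\Delta(\bH(1/2),\bH(1))=1/16$, the claim follows.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:adapt}.}
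In case (i), use the grid of values of $s$ made of zero, the powers of two allowed by {\bf A4}, and the largest value allowed by {\bf A4}. In case (ii), use a grid in $[\beta_0,\beta_1]$ that starts at $\beta_0$ and has step $1/\log n$. In that case take the kernel order from $\beta_1$ and the order $m$ from $\beta_0$.

Let $\hH^{(1)},\ldots,\hH^{(M)}$, $M\le C\log n$, be the estimators of Theorem \ref{th:upper} for the grid points, ordered by increasing $s$ or decreasing $\beta$. By \eqref{eq:bal}, their rates satisfy $\del^{(1)}\le\cdots\le\del^{(M)}$.

Let $k$ be the first index whose grid point is at least the true $s$, or at most the true $\beta$. Then $\del^{(k)}\le C\del^*(\beta,s)$. Indeed, doubling $s$ multiplies \eqref{eq:d2} by at most $\sqrt2$. Also, the exponents in \eqref{eq:d1} and \eqref{eq:d2} are Lipschitz in $\beta$, and the nonzero bases lie between $n^{-C}$ and $n^C$.

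The expression in brackets in \eqref{eq:risk} is nondecreasing in $s$ and nonincreasing in $\beta$. Hence $\EE\Delta^2(\hH^{(j)},\bH_t)\le C(\del^{(j)})^2$ for all $j\ge k$. By Markov's inequality, with probability at least $1-C/\log n$,
\[
\Delta(\hH^{(j)},\bH_t)\le\del^{(j)}\log n\quad\text{for all }j\ge k .
\]
Let $\widehat k$ be the smallest $i$ such that $\Delta(\hH^{(i)},\hH^{(j)})\le2\del^{(j)}\log n$ for all $j\ge i$. On the event above, $\widehat k\le k$, and so $\Delta(\hH^{(\widehat k)},\bH_t)\le3\del^{(k)}\log n$.\qed

\subsection{Proofs of supplementary lemmas}\label{sec:supp}

\noindent{\bf Proof of Lemma \ref{lem:noise}.}
We use Rosenthal's inequality: for independent centered variables $Z_i$ and $p\ge2$,
\[
\EE\Big|\sum_iZ_i\Big|^p\le C\Big[\Big(\sum_i\EE Z_i^2\Big)^{p/2}+\sum_i\EE|Z_i|^p\Big].
\]
The first component of $\hmu(V)$ is not random. A centered entry of the second is a sum of at most $N^2q$ independent centered Bernoulli variables, with parameters at most $\al$ and coefficients $O(1/(ndq))$. Its $p$-th absolute moment is at most $C[(ndq)^{-p/2}+(ndq)^{1-p}]\le Cv^{p/2}$.

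Consider the entry $(a',a'')$ of the $a$-th matrix in the third component. It is the average, over ordered partitions of $V$ into three equal parts $V^1,V^2,V^3$, of
\begin{equation}\label{eq:tri}
\frac3N\sum_{i\in V^1}\mb{y}_i(a)X_iY_i,\qquad
X_i=\frac3N\sum_{j\in V^2}\mb{y}_j(a')\bar\bA(i,j),\quad
Y_i=\frac3N\sum_{k\in V^3}\mb{y}_k(a'')\bar\bA(i,k).
\end{equation}
By Minkowski's inequality it suffices to treat one partition. For a fixed partition, all the $X_i$ and $Y_i$ are independent.

Put $\lambda=Nr\al/3\asymp dr$. Each of $\lambda X_i$ and $\lambda Y_i$ is a sum of independent Bernoulli variables with total mean at most $\lambda$. Therefore $\EE X_i\le1$ and
\[
\EE|X_i-\EE X_i|^p\le C(\lambda^{-p/2}+\lambda^{1-p}),
\]
and the same holds for $Y_i$. Considering $\lambda\ge1$ and $\lambda<1$ separately, we get
\[
\EE|X_iY_i-\EE X_iY_i|^p\le C(\lambda^{-p/2}+\lambda^{2-2p}).
\]
By Rosenthal's inequality again, the $p$-th absolute central moment of \eqref{eq:tri} is at most
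\[
C\Big[\Big(\frac1{N\lambda}+\frac1{N\lambda^2}\Big)^{p/2}+N^{1-p}\lambda^{-p/2}+(N\lambda^2)^{1-p}\Big].
\]
Since $v\le1$ and $p-1\ge p/2$, this is at most $Cv^{p/2}$.\qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:wor}.}
An entry of the expectation has the form
\[
\frac1{n'(n'-1)\cdots(n'-k+1)}\sum_{i_1,\ldots,i_k\ \mathrm{distinct}}f_1(i_1)\cdots f_k(i_k),
\]
where $|f_j|\le1$ and $\sum_if_j(i)=0$. By inclusion--exclusion, the sum is a linear combination of the products
\[
\prod_{S\in\pi}\ \sum_i\ \prod_{j\in S}f_j(i),
\]
where $\pi$ runs over the partitions of $\{1,\ldots,k\}$ and the coefficients depend only on $\pi$. A product vanishes if $\pi$ has a part of size one. Otherwise $\pi$ has at most $k/2$ parts, and the product is at most $(n')^{k/2}$ in absolute value. The denominator is at least $(n'/2)^k$, which gives the bound.\qed

\end{document}
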